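# Cubic Layers Are Necessary and Sufficient for Equivariant Neural Functional Networks on Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural functional network (NFN) takes the weights of another network as its input. For transformers, Tran et al. (2025) build NFNs from quadratic layers that are equivariant under the symmetries of multi-head attention. This paper studies what equivariant polynomial layers can compute, and at what cost. We first show that degree two is insufficient at every depth and width. Such an NFN sees only the sum of the query-key products and the sum of the value-output products, so it gives the same prediction for transformers of accuracy 1 and 0. Our main theorem shows that degree three loses only a polynomial factor against unconstrained computation. Suppose that a Lipschitz property of the transformer's function is approximated on a ball of weights by an arbitrary circuit of size $s$. Then an exactly invariant NFN with cubic layers approximates it with additional error $\eta$, and its size is $s$ times a polynomial in the number of weights and $\log(1/\eta)$. No rank or general-position assumption is needed. The transformer may have any depth, and the group may include rotations of the residual stream. The corresponding statement for arbitrary invariants of the weights fails at every fixed degree.

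## 1 Introduction

Collections of trained models are now large enough to be treated as data. Networks that read the weights of other networks are called neural functional networks (NFNs) or metanetworks. They are used to predict test accuracy (Unterthiner et al., 2020), to edit models and to learn optimizers. Many weight vectors describe the same model, and the prevailing design rule makes each layer of an NFN equivariant under a group that relates them (Navon et al., 2023; Zhou et al., 2023).

Tran et al. (2025) brought this rule to transformers, where the group contains two general linear groups for every attention head. The usual construction breaks down for such a group: no entrywise nonlinearity commutes with it, and no nonzero linear function of the attention weights is invariant. Their architecture, Transformer-NFN, therefore uses equivariant polynomial layers of degree two.

The value of this design depends on what the restriction to equivariant layers gives up. Some targets might become unreachable. Others might need an exponentially larger network than an unconstrained model does. Universality theorems address only the first possibility. We settle both for properties of the function that the transformer computes.

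### 1.1 Background

**Multi-head attention.** Tokens are the rows of a matrix $X$. A module with $h$ heads and weights $(Q_i,K_i,V_i,O_i)_{i=1}^h$ computes

$$
\operatorname{MultiHead}(X)=\sum_{i=1}^h \operatorname{softmax}\!\Big(\frac{XA_iX^\top}{\sqrt{D_k}}\Big)XB_i,
\qquad A_i=Q_iK_i^\top,\quad B_i=V_iO_i. \tag{1}
$$

Here $Q_i$ and $K_i$ have $D_k$ columns, and $V_i$ has $D_v$ columns.

**Symmetries.** The map (1) is unchanged by permutations of the heads and by

$$
(Q_i,K_i,V_i,O_i)\mapsto (Q_iM_i^\top,\;K_iM_i^{-1},\;V_iN_i,\;N_i^{-1}O_i),
\qquad M_i\in \mathrm{GL}_{D_k},\ N_i\in\mathrm{GL}_{D_v}. \tag{2}
$$

Tran et al. (2025, Theorem 3.2) proved that generic weights have no other symmetries.

### 1.2 Contribution

Call a function of the weights a *functional* if it depends only on the map that the transformer computes. Test loss and test accuracy are examples. We prove four results.

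1. **Degree two cannot see heads.** Every invariant NFN with layers of degree at most two, including Transformer-NFN, depends on an attention module only through $\sum_iA_i$ and $\sum_iB_i$.

2. **Degree three matches unconstrained circuits.** Cubic NFNs approximate any Lipschitz functional as well as an arbitrary circuit does, with polynomial overhead. The guarantee covers all weights in a ball, including degenerate ones. This is the main result.

3. **The restriction to functionals is necessary.** Some invariants of the weights have circuits of polynomial size but cannot be approximated by NFNs of any fixed degree.

4. **Degree three is also the threshold for weight editing.** On generic weights of a transformer block, cubic NFNs approximate every continuous equivariant map.

**Organization.** Section 2 reviews related work. Section 3 defines the weight space, the group action and polynomial NFNs. Sections 4 and 5 treat degrees two and three, and Section 6 treats equivariant outputs. The longer proofs are in the appendices.

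## 2 Related Work

**Symmetries of transformer weights.** Besides classifying the symmetries of (1), Tran et al. (2025, Appendix B) describe orthogonal matrices that commute with layer normalization. Rotations of the residual stream are used for compression by Ashkboos et al. (2024). Konda (2026) determines the symmetries of deep LLaMA-style decoders at generic weights. We use only the fact that such transformations preserve the function.

**Expressivity of NFNs.** Dayan et al. (2026) develop a universality theory for permutation-equivariant weight-space networks. Their results for transformers assume general position. Putterman et al. (2024) prove universality under general linear groups for low-rank adapters with full-rank factors. Wolanowsky et al. (2026) encode transformers as graphs that, under rank conditions, are isomorphic exactly when the weights lie in one orbit. Sarangi et al. (2026) prove identifiability and universality results for probing. To our knowledge, these works do not bound the size of a metanetwork by the computational complexity of its target, and the required degree of the layers was not known.

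**The cost of imposing symmetry.** Bläser and Jindal (2019) show that a symmetric polynomial of low complexity and degree remains easy when written in the elementary symmetric polynomials. Our main theorem is a statement of the same kind for transformer weights. In the other direction, counting logic cannot solve linear systems over finite fields (Atserias et al., 2009), and it limits permutation-equivariant networks (Geerts and Reutter, 2022).

**Techniques.** Our construction combines several known ideas. Power sums encode multisets (Zaheer et al., 2017). Weighted lists of representatives replace discontinuous canonical forms (Dym et al., 2024). ReLU networks can extract binary digits (Bartlett et al., 1998). A system can be restricted to its reachable subspace (Kalman, 1963). In contrast with frame averaging, our representatives need not lie in the orbit of the input.

## 3 Weight Space, Group Action and Polynomial NFNs

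### 3.1 Weight space

An architecture has finitely many *streams* $\mathcal S_t$, which are Euclidean spaces of row vectors. Each stream has a distinguished subspace, its *anchor*. One stream is the input and one is the output, and these two equal their anchors.

Let $\mathrm O_t$ be the group of orthogonal maps of $\mathcal S_t$ that fix the anchor pointwise. A *normalization* is a fixed map $\mathcal S_t\to\mathcal S_t$ that commutes with $\mathrm O_t$. The identity and RMSNorm are normalizations, and so is LayerNorm if the anchor contains the all-ones vector $\mathbf 1$. We take both norms without learned gains and with the positive stabilizing constant used in implementations.

**Definition 3.1 (Transformer).** Each stream holds a matrix $X_t$ with one row per token. Initially the input stream holds the input and the other streams hold zero. Then $L$ sublayers are applied in order. Each reads a stream $a$ and writes to a stream $b$, possibly with $a=b$:

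$$
X_b\leftarrow \nu'\big(X_b+\operatorname{Sub}(\nu(X_a))\big).
$$

Here $\nu,\nu'$ are normalizations applied to each row, and $\operatorname{Sub}$ is one of the following:

- attention as in (1), possibly with a fixed mask;
- an MLP $x\mapsto\sum_{j=1}^m\sigma(xw_j+b_j)\,v_j$ applied to each row, with any activation $\sigma$;
- a linear map $x\mapsto xW$;
- a bias $x\mapsto c$.

The transformer returns the final content of the output stream.

The weights of all sublayers form a Euclidean space $\mathcal U$. We write $\mathcal B_R$ for its closed ball of radius $R$ about the origin. Two weights are *equivalent* if they define the same transformer map. A *functional* is a map $\varphi:\mathcal U\to\mathbb R$ that takes equal values at equivalent weights.

### 3.2 Group action

Choose any subgroups $G_t\le\mathrm O_t$. The group $\mathcal G$ is generated by the maps (2), the permutations of heads and of neurons within a sublayer, and the changes of basis $\Theta_t\in G_t$. In a sublayer from stream $a$ to stream $b$, a change of basis multiplies $Q_i,K_i,V_i,w_j,W$ on the left by $\Theta_a^\top$. It multiplies $O_i,v_j,W,c$ on the right by $\Theta_b$. All these maps preserve the transformer, so every functional is $\mathcal G$-invariant.

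**Example 3.2 (The standard block).** Take three streams of dimension $D$. Give the middle stream the anchor $\mathbb R\mathbf 1$ and the group of permutation matrices. Attention followed by LayerNorm maps the input stream to the middle stream. A ReLU MLP, a bias and LayerNorm map the middle stream to the output stream. This is the block and the group action of Tran et al. (2025). Stacks of such blocks also fit Definition 3.1.

**Example 3.3 (Residual language models).** A linear embedding writes to one residual stream. Any number of attention and MLP sublayers read and write that stream, and a linear map produces the logits. The group of the residual stream may be all of $\mathrm O_t$.

### 3.3 Polynomial NFNs

Put $\mathcal V=\mathcal U\oplus\bigoplus_t\mathcal S_t\oplus\mathbb R$, with the trivial action on $\mathbb R$, and let $n=\dim\mathcal V$. The *slots* of $\mathcal V$ are the scalar, the streams, and the families $(Q_i)_i$, $(K_i)_i$, $(w_j)_j$, and so on, of each sublayer.

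A *circuit* is a straight-line program with real constants and gates $+$, $\times$ and ReLU. Its *size* is its number of gates.

**Definition 3.4 (NFN of degree $k$).** An *NFN of degree $k$* embeds $U\in\mathcal U$ in $\mathcal V$ and applies finitely many layers of two kinds:

- $\mathcal G$-equivariant polynomial maps $\mathcal V^c\to\mathcal V^{c'}$ of degree at most $k$;
- entrywise ReLU on chosen slots where $\mathcal G$ acts by permuting coordinates.

An *invariant* NFN returns scalar slots, and an *equivariant* NFN returns a copy of $\mathcal U$. The *size* of an NFN is the total size of circuits evaluating its layers.

**Remark 1 (Relation to Transformer-NFN).** For the standard block, the extra slots add no power. The group acts trivially on the bias $c$, and $x\mapsto(x^\top)_j$ embeds the middle stream in the slot $(w_j)_j$. Hence Definition 3.4 describes the networks obtained from equivariant polynomial layers $\mathcal U^c\to\mathcal U^{c'}$. Transformer-NFN has degree two.

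## 4 The Limits of Quadratic Layers

The *pooled weights* of $U$ are obtained by replacing the weights of each attention sublayer with the two matrices $\sum_iA_i$ and $\sum_iB_i$.

**Theorem 4.1 (Quadratic NFNs see only pooled weights).** *The output of an invariant NFN of degree two is a function of the pooled weights. An equivariant NFN of degree two sends the heads of each attention sublayer to*

$$
(\Lambda^QQ_i,\ \Lambda^KK_i,\ \Lambda^VV_i,\ O_i\Lambda^O)_{i=1}^h,
$$

*where the four matrices $\Lambda$ are functions of the pooled weights and do not depend on $i$.*

The proof is in Appendix A. In particular, a quadratic NFN cannot tell which value-output product belongs to which query-key product.

**Corollary 4.2 (Failure to predict accuracy).** *Consider the standard block with $h,D,m\ge2$. Let $U^\dagger$ be obtained from $U$ by exchanging $(V_1,O_1)$ and $(V_2,O_2)$. Every invariant NFN of degree two takes the same value at $U$ and $U^\dagger$. There are a binary classification task and a nonempty open set of weights $U$ on which $U$ has accuracy 1 and $U^\dagger$ has accuracy 0.*

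*Proof.* The exchange preserves the pooled weights, which gives the first claim.

For the second, take a unit row vector $u\perp\mathbf 1$. Choose $A_1=B_1=-B_2=u^\top u$ and $A_2=0$. Put $w_1=-w_2=u^\top$ and $v_1=-v_2=u$, and set all remaining weights to zero. The MLP is the identity on $\mathbb Ru$, and LayerNorm multiplies each vector in $\mathbb Ru$ by a positive number.

Give the two-token input with rows $(\pm u,0)$ the label $\pm$. Classify by the sign of the inner product of $u$ with the first output row. The first row of (1) is $\pm(\theta-\tfrac12)u$, where $\theta=(1+e^{-1/\sqrt{D_k}})^{-1}>\tfrac12$. The exchange reverses its sign. Both conclusions persist near $U$ by continuity. ∎

**Remark 2 (How much is lost).** Suppose that $hD_k=hD_v=D$. By the classification of Tran et al. (2025), the maps (1) form a family of dimension $4D^2-2D^2/h$. The two pooled matrices have $2D^2$ entries. For large $h$, about half of the degrees of freedom are therefore invisible to every quadratic NFN.

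## 5 Efficient Universality of Cubic Layers

### 5.1 The head gate

Write $\langle Q,K\rangle=\operatorname{tr}(QK^\top)$. The operation that quadratic layers lack is the *head gate*

$$
(Q_i,K_i,Y_i)_i\ \longmapsto\ \big(\langle Q_i,K_i\rangle\,Y_i\big)_i. \tag{3}
$$

Here $Y$ is any of the four attention slots of the sublayer, and the three arguments may come from different channels. The gate is cubic and equivariant. We combine it with the following equivariant operations, in which $x,y$ are stream vectors.

- **Linear structure:** sums within a slot, products with a scalar, and the constants given by real numbers, anchor vectors and $(1)_j$.
- **Streams:** $xy^\top$ and $xW$.
- **Neurons:** $(xw_j)_j$, $\ (b_jb'_j)_j$, $\ \sum_jb_j$ and $\sum_jb_jv_j$.
- **Heads:** $(y^\top xQ_i)_i$, $\ \sum_i\langle Q_i,K_i\rangle$ and $\sum_ixV_iO_i$.

We call these operations and (3) the *primitives*. All have degree at most three.

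### 5.2 Main theorem

For a fixed radius $R$, the modulus of continuity of $\varphi$ is

$$
\omega_\varphi(\delta)=\sup\{|\varphi(U)-\varphi(U')|:\ U,U'\in\mathcal B_R,\ \|U-U'\|\le\delta\}.
$$

Throughout, $\operatorname{poly}$ denotes a polynomial that does not depend on the architecture, the group or the target.

**Theorem 5.1 (Cubic NFNs simulate arbitrary circuits).** *Fix an architecture and a group as in Section 3, and let $R\ge1$ and $0<\delta\le1$. Let $\varphi$ be a functional. Suppose that a circuit $f$ of size $s\ge1$ satisfies $|f-\varphi|\le\varepsilon$ on $\mathcal B_R$. Then there is an invariant NFN $\mathcal N$ of degree three and size at most*

$$
s\cdot\operatorname{poly}\big(n,\log(2R/\delta)\big)
$$

*such that*

$$
|\mathcal N(U)-\varphi(U)|\le\varepsilon+(2L+1)\,\omega_\varphi(\delta)
\qquad\text{for all }U\in\mathcal G\cdot\mathcal B_R.
$$

*In particular, if $\varphi$ is $\Lambda$-Lipschitz on $\mathcal B_R$ with $\Lambda\ge1$, then for $0<\eta\le1$ the error $\varepsilon+\eta$ is attained with size $s\cdot\operatorname{poly}(n,\log(2R\Lambda/\eta))$.*

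The circuit $f$ need not have any symmetry. The theorem follows from the construction of one NFN that does not depend on $f$ or $\varphi$.

Say that $U$ and $\hat U$ are *$\delta$-linked* if they are joined by a finite sequence in $\mathcal B_R$ whose consecutive members are equivalent, apart from at most $2L+1$ steps of length at most $\delta$.

**Theorem 5.2 (Invariant decoder).** *There is an invariant NFN of degree three and size $\operatorname{poly}(n,\log(2R/\delta))$ with the following property. On input $U\in\mathcal B_R$ it returns numbers $\lambda_1,\dots,\lambda_M\ge0$ with sum 1 and the coordinates of weights $\hat U_1,\dots,\hat U_M$. Whenever $\lambda_k>0$, the weights $U$ and $\hat U_k$ are $\delta$-linked. The number $M$ obeys the same polynomial bound.*

Theorem 5.2 is proved in Appendices B and C. The decoder visits the sublayers in order and keeps a basis for the part of each stream that inputs can reach. It groups the heads or neurons that read this part in nearly the same way. It then records only the combined output of each group.

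*Proof of Theorem 5.1.* Put $\mathcal N=\sum_k\lambda_kf(\hat U_k)$. The coordinates of $\hat U_k$ lie in scalar slots, so every gate of $f$ is an admissible layer. This adds $O(Ms)$ gates to the decoder.

Let $U\in\mathcal B_R$ and $\lambda_k>0$. Then $|f(\hat U_k)-\varphi(\hat U_k)|\le\varepsilon$ and $|\varphi(\hat U_k)-\varphi(U)|\le(2L+1)\omega_\varphi(\delta)$. Averaging gives the bound on $\mathcal B_R$. It extends to $\mathcal G\cdot\mathcal B_R$ because $\mathcal N$ and $\varphi$ are invariant. ∎

**Corollary 5.3 (The threshold is three).** *NFNs of degree three approximate every continuous functional uniformly on every ball. For the standard block with $h,D,m\ge2$, NFNs of degree two do not.*

*Proof.* For the first claim, let $f$ in Theorem 5.1 be a polynomial approximation of $\varphi$. For the second, the inner product used for classification in Corollary 4.2 is a continuous functional with opposite signs at $U$ and $U^\dagger$. ∎

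**Remark 3 (Other models of computation).** The decoder holds the binary digits of $\hat U_k$ whenever $\lambda_k>0$. Thus $f$ may also be a Boolean circuit reading those digits. The comparison therefore includes graph metanetworks, probing methods and any other predictor that achieves the stated accuracy in finite precision.

### 5.3 Invariants that are not functionals

Theorem 5.1 does not follow from a general principle of symmetrization.

**Proposition 5.4.** *For the standard block there is a $4D$-Lipschitz, $\mathcal G$-invariant function $\psi$ that is computed exactly by a circuit of size $\operatorname{poly}(n)$ and has the following property. For every $k$ there are dimensions $D,m$ for which every invariant NFN of degree $k$, of any size, differs from $\psi$ by at least $1/2$ somewhere on $\mathcal B_{\sqrt{Dm}}$.*

The proof is in Appendix D. It exhibits distinct orbits that no NFN of degree $k$ separates. Hence no decoder of bounded degree can recover the orbit of every input. Ours avoids this obstruction by using equivalences outside $\mathcal G$.

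## 6 Equivariant Maps

Consider the standard block with $D_k,D_v\le D$, and put $z=\sum_jw_j^\top$. Let $\Omega$ be the set of weights for which

- the $A_i$ are pairwise distinct and have rank $D_k$;
- the $B_i$ have rank $D_v$;
- the $b_j$ are pairwise distinct, and so are the coordinates of $z$.

This set is open, dense and $\mathcal G$-invariant.

**Theorem 6.1 (Equivariant universality).** *Every continuous equivariant map $\Psi:\Omega\to\mathcal U$ is a uniform limit of equivariant NFNs of degree three on each compact subset of $\Omega$.*

The proof is in Appendix E. Degree two is again insufficient. Take $h\ge2$ and a weight with $Q_1=Q_2$ and $\operatorname{tr}A_1\ne\operatorname{tr}A_2$. By Theorem 4.1, a quadratic NFN keeps these two query matrices equal, whereas the equivariant edit $Q_i\mapsto(\operatorname{tr}A_i)Q_i$ separates them.

## 7 Conclusion

Quadratic equivariant layers cannot distinguish the heads of a transformer. Cubic layers approximate every continuous functional, and for Lipschitz functionals they are within a polynomial factor of unconstrained circuits. Both statements concern hidden features of the types in Definition 3.4. An architecture that also stores one scalar per head can split the gate (3) into two quadratic steps.

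Our results are about representation. The polynomial in Theorem 5.1 is not optimized, and we do not claim that gradient descent finds the decoder. We also do not treat rotary positions, shared key-value heads or gated MLPs.

# Supplement

## A Equivariant Layers of Degree Two

This appendix proves Theorem 4.1. For head $i$ of an attention sublayer, stack the query matrices of all channels vertically into $\mathbf Q_i$. Define $\mathbf K_i$ and $\mathbf V_i$ in the same way, and stack the output matrices horizontally into $\mathbf O_i$. Let $\xi$ collect the coordinates that belong to no attention slot. The maps (2) and the head permutations fix $\xi$.

**Lemma A.1.** *An equivariant polynomial layer of degree at most two sends $\mathbf Q_i$ to $\Gamma(\xi)\mathbf Q_i$, where $\Gamma$ does not depend on $i$. The same holds for $\mathbf K_i$ and $\mathbf V_i$, and for $\mathbf O_i$ with multiplication on the right. Each remaining output coordinate is a polynomial in $\xi$ plus, for each attention sublayer, a linear function of $\sum_i\mathbf Q_i\mathbf K_i^\top$ and $\sum_i\mathbf V_i\mathbf O_i$.*

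*Proof.* Take $M_i=t_iI$ and $N_i=s_iI$ in (2), with independent scalars for all heads of all sublayers. Each monomial in the input coordinates is multiplied by a Laurent monomial in these scalars. By equivariance, every monomial in the output $\mathbf Q'_i$ must be multiplied by exactly $t_i$. In degree at most two, it is therefore an entry of $\mathbf Q_i$, possibly times a coordinate of $\xi$.

So for fixed $\xi$, the output $\mathbf Q_i'$ is a linear function of $\mathbf Q_i$. This function commutes with right multiplication by invertible matrices, and hence by all matrices. Such a function is left multiplication by a matrix $\Gamma_i(\xi)$. Equivariance under head permutations makes $\Gamma_i$ independent of $i$. The other three slots are treated in the same way.

The remaining outputs are fixed by the scalars. Each is therefore a polynomial in $\xi$ plus bilinear forms in the pairs $(\mathbf Q_i,\mathbf K_i)$ and $(\mathbf V_i,\mathbf O_i)$. Setting the other variables to zero shows that each form is invariant under (2). Write a form of the first kind as $\langle E_i(\mathbf Q_i),\mathbf K_i\rangle$ with $E_i$ linear. Invariance says that $E_i(\mathbf Q_iM^\top)=E_i(\mathbf Q_i)M^\top$, so the form equals $\operatorname{tr}(C_i\mathbf Q_i\mathbf K_i^\top)$ for some matrix $C_i$. Head permutations make $C_i$ independent of $i$. Forms of the second kind are treated likewise. ∎

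*Proof of Theorem 4.1.* We show by induction that after every layer

$$
(\mathbf Q_i,\mathbf K_i,\mathbf V_i,\mathbf O_i)=(\Lambda^QQ_i,\ \Lambda^KK_i,\ \Lambda^VV_i,\ O_i\Lambda^O),
$$

where $\xi$ and the matrices $\Lambda$ are functions of the pooled weights. This holds at the input. Whenever it holds, the matrices

$$
\sum_i\mathbf Q_i\mathbf K_i^\top=\Lambda^Q\Big(\sum_iA_i\Big)(\Lambda^K)^\top,
\qquad
\sum_i\mathbf V_i\mathbf O_i=\Lambda^V\Big(\sum_iB_i\Big)\Lambda^O
$$

are also functions of the pooled weights. Lemma A.1 then carries the statement through a polynomial layer. A ReLU layer changes only $\xi$. ∎

## B From Query Programs to NFNs

The decoder is most easily described as a discrete algorithm. This appendix converts such algorithms into NFNs.

**Definition B.1 (Query program).** A query program keeps a list of *registers*, each holding an exact element of one slot. The initial registers hold the components of $U$, the scalar 1, the arrays $(1)_j$ and orthonormal bases of the anchors. In each round, a Boolean circuit reads all earlier answers and chooses two actions.

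1. It appends a register, obtained by applying a primitive to existing registers or by multiplying one of them by a dyadic rational.
2. It queries a scalar register. A *legal answer* is any multiple of $2^{-P}$ within $2^{-P}$ of the value of that register.

A final circuit outputs a vector of dyadic rationals. All dyadic numbers are in fixed-point notation. The program has *length $T$* if $P$, the number of rounds and the circuit sizes are at most $T$. It is *admissible* on $\mathcal B_R$ if all queried values lie in $[-2^P,2^P]$, for every $U\in\mathcal B_R$ and all legal answers.

A polynomial-time algorithm with this access to $U$ gives a program of polynomial length, by the usual simulation of Turing machines by circuits.

**Lemma B.2.** *For every program of length $T$ that is admissible on $\mathcal B_R$, there is an invariant NFN of degree three and size $\operatorname{poly}(n,T)$ returning pairs $(\lambda_k,Y_k)_{k\le M}$, where $M\le\operatorname{poly}(n,T)$. For $U\in\mathcal B_R$, the $\lambda_k$ are nonnegative with sum 1. If $\lambda_k>0$, then $Y_k$ is the output of a run on $U$ with legal answers.*

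*Proof.* **Step 1: instructions.** Store bits in scalar slots, and implement AND and NOT as $ab$ and $1-a$. A dyadic number is a linear function of its bits. To select an operand, multiply each register of the required slot by its selector bit and add. In each round, apply every primitive to selected operands and use further selector bits to keep the requested result. These layers have degree at most three and total size $\operatorname{poly}(n,T)$.

**Step 2: answers.** Put $\gamma=1/(8T)$ and $\operatorname{clip}(t)=\operatorname{ReLU}(t)-\operatorname{ReLU}(t-1)$. Fix a vector of shifts

$$
\rho\in\Big\{0,\tfrac1{2T},\dots,\tfrac{2T-1}{2T}\Big\}^T.
$$

If round $r$ queries the value $\zeta$, set $u_r=2^P(\zeta+2^P)+\rho_r\in[0,2^{2P+2})$. Then $2^{-P}\lfloor u_r\rfloor-2^P$ is a legal answer. Call the run with these answers the *ideal run*.

The network starts from $u=u_r$. For $j=2P+1,\dots,0$ it computes

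$$
d=u-2^j,\qquad \beta_j=\operatorname{clip}(d/\gamma),\qquad u\leftarrow u-2^j\beta_j,
$$

together with a flag $\operatorname{clip}(|d|/\gamma-1)$. It uses the $\beta_j$ as the binary digits of $\lfloor u_r\rfloor$. Let $\chi(U,\rho)\in[0,1]$ be the product of all flags from all rounds.

If $\chi>0$, every comparison has $|d|>\gamma$ and is exact. By induction over the rounds, the network then follows the ideal run. Conversely, suppose that every $u_r$ in the ideal run is at distance at least $2\gamma$ from $\mathbb Z$. Each $d$ differs from $u_r$ by an integer, so the same induction gives $\chi=1$.

**Step 3: shifts.** Fix $U\in\mathcal B_R$ and choose $\rho$ uniformly. In the ideal run, the value queried in round $r$ depends only on the earlier shifts. At most one of the $2T$ values of $\rho_r$ puts $u_r$ at distance less than $2\gamma$ from $\mathbb Z$. Hence the set $Z_U=\{\rho:\chi(U,\rho)=1\}$ has probability at least $1/2$.

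We now use two standard theorems.

- A family of sets with $n$ real parameters has VC dimension $O(nt)$ if membership is decided by $t$ arithmetic operations and comparisons (Goldberg and Jerrum, 1995).
- For a family of VC dimension $d$ on a finite probability space, some set of $O(d+1)$ points meets every member of probability at least $1/2$ (Haussler and Welzl, 1987).

Steps 1 and 2 decide membership in $Z_U$ with $t=\operatorname{poly}(n,T)$. So there are $M=\operatorname{poly}(n,T)$ shift vectors $\rho^1,\dots,\rho^M$ such that each $Z_U$ with $U\in\mathcal B_R$ contains one of them.

**Step 4: combination.** Run one copy of the network for each $\rho^k$. Let $Y_k$ be its output and let $\chi_k=\chi(U,\rho^k)$. Define

$$
\lambda_k=\min\Big(1,\sum_{j\le k}\chi_j\Big)-\min\Big(1,\sum_{j<k}\chi_j\Big). \tag{4}
$$

These numbers are computed with ReLU and are nonnegative. They sum to 1 because some $\chi_k$ equals 1. Finally, $\lambda_k>0$ implies $\chi_k>0$, so copy $k$ follows its ideal run. ∎

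## C The Invariant Decoder

By Lemma B.2, Theorem 5.2 follows from the next statement.

**Proposition C.1.** *There is a query program of length $\operatorname{poly}(n,\log(2R/\delta))$ that is admissible on $\mathcal B_R$. For every $U\in\mathcal B_R$ and all legal answers, it outputs a weight $\hat U$ that is $\delta$-linked to $U$.*

In this appendix, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_*$ is the nuclear norm. We write $a\lesssim b$ if $a\le(nR)^Cb$ for an absolute constant $C$. We use a tolerance $\tau\le1/(8n)$, chosen at the end. *Polynomial* means polynomial in $n$ and $\log(R/\tau)$.

### C.1 Auxiliary lemmas

**Balanced factorizations.** For a matrix $A$, put

$$
H(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad \Sigma(A)=2H(A)_+,
$$

where the subscript denotes the positive semidefinite part. By the singular value decomposition, $\Sigma(A)$ has upper right block $A$, trace $2\|A\|_*$ and the same rank as $A$.

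For $r\ge\operatorname{rank}A$, a *balanced factorization of width $r$* is a matrix $Z=\binom{Q}{K}$ with $r$ columns and $ZZ^\top=\Sigma(A)$. It satisfies $QK^\top=A$ and $\|Z\|^2=2\|A\|_*$. No factorization has smaller norm, since $2\|QK^\top\|_*\le\|Q\|^2+\|K\|^2$ for all $Q,K$.

**Lemma C.2.** *Let $A$ have at most $n$ rows and columns, with $\operatorname{rank}A\le r\le n$ and $\|A\|\lesssim1$. Suppose that $\|A-A'\|\lesssim\tau$.*

*(a) Every balanced factorization of $A'$ of width $r$ is at distance $\lesssim\sqrt\tau$ from one of $A$.*

*(b) If $A'$ is dyadic, of any rank, one can compute from it in polynomial time a dyadic matrix at distance $\lesssim\sqrt\tau$ from a balanced factorization of $A$ of width $r$.*

*Proof.* Let $Z$ be a balanced factorization of $A$ of width $r$, and let $Z'$ be any matrix of the same shape. Put $S=ZZ^\top$ and $S'=Z'Z'^\top$. The matrices $Z^\top Z'$ and $S^{1/2}S'^{1/2}$ have the same nonzero singular values. Hence

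$$
\begin{aligned}
\min_{\Theta\in\mathrm O(r)}\|Z\Theta-Z'\|^2
&=\operatorname{tr}S+\operatorname{tr}S'-2\|S^{1/2}S'^{1/2}\|_*\\
&\le\|S^{1/2}-S'^{1/2}\|^2\ \le\ \|S-S'\|_*.
\end{aligned}
$$

The last step is the inequality of Powers and Størmer (1970). Each $Z\Theta$ is again a balanced factorization of $A$. So it suffices to show that $\|Z'Z'^\top-\Sigma(A)\|\lesssim\tau$ for the matrix $Z'$ in question.

In (a), this holds because $H\mapsto H_+$ is the projection onto a closed convex set and so is 1-Lipschitz.

In (b), use Jacobi's method, which reduces the squared off-diagonal norm by a factor $1-\Omega(n^{-2})$ per rotation (Golub and Van Loan, 2013). In polynomial time it approximates an orthonormal eigendecomposition $\sum_j\mu_jz_jz_j^\top$ of a symmetric matrix within $\tau$ of $H(A')$. Take as columns of $Z'$ dyadic approximations of $\sqrt{2\max(\mu_j,0)}\,z_j$ for the $r$ largest $\mu_j$, padding with zeros if necessary. The matrix $H(A)$ has at most $r$ positive eigenvalues. By Weyl's inequality, every omitted positive $\mu_j$ is therefore $\lesssim\tau$. The Lipschitz property of $H\mapsto H_+$ now gives the required bound. ∎

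**Frames.** A *frame* of a stream is a list of linearly independent registers $e_1,\dots,e_p$ with $\|e_q-\bar e_q\|\le\tau$ for every $q$. Here $\bar e_1,\dots,\bar e_p$ is the exact Gram–Schmidt orthonormalization of the list.

**Lemma C.3.** *Given a frame and a stream register $y$ with $\|y\|\lesssim1$, a program of polynomial length can append at most one vector to the frame so that $y$ lies within $\tau$ of its span.*

*Proof.* Query all inner products among $e_1,\dots,e_p,y$. The Gram matrix of the frame has eigenvalues in $[1/2,2]$. We can therefore compute, to any polynomial number of bits, the coefficients $c_q$ of the projection of $y$ onto the span and the distance $d$ from $y$ to the span.

Estimate $d$ within $\tau/4$. If the estimate is at most $3\tau/4$, do nothing. Otherwise $d\ge\tau/2$. In that case append $\alpha y-\sum_q\beta_qe_q$, where $\alpha>0$ and $\beta_q$ are dyadic approximations of $1/d$ and $c_q/d$. The new span contains $y$, and the new Gram–Schmidt vector is exactly $(y-\sum_qc_qe_q)/d$. An accuracy of $O(\log(nR/\tau))$ bits puts the appended register within $\tau$ of this vector. ∎

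We call this operation *offering* $y$ to the frame. Registers are exact, so its errors do not accumulate from one offer to the next.

**Keys.** Call the heads or neurons of a sublayer its *units*. Given a frame of the stream that the sublayer reads, the *key* of unit $i$ is

$$
\kappa_i=(e_qA_ie_{q'}^\top)_{q,q'\le p}\ \text{ for a head},
\qquad
\kappa_i=\big((e_qw_i)_{q\le p},\,b_i\big)\ \text{ for a neuron}.
$$

A key has at most $n^2$ coordinates, each of absolute value at most $S=4R^2$. A *filter* is a product of univariate polynomials in coordinates of the key, with dyadic coefficients.

**Lemma C.4.** *Let $\pi$ be a filter. A program can form $\sum_i\pi(\kappa_i)$. It can also form $\sum_i\pi(\kappa_i)\,xB_i$ for heads, where $x$ is a stream register, and $\sum_i\pi(\kappa_i)v_i$ for neurons. The number of rounds is linear in the total number of coefficients in the factors of $\pi$.*

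*Proof.* For neurons, apply Horner's rule in the slot $(b_j)_j$.

For heads, no slot holds one scalar per head. We represent an array $(a_i)_i$ by a scalar $a$ and a query register $(Q'_i)_i$ such that

$$
a_i=a+\langle Q'_i,K_i\rangle.
$$

This representation supports constants and linear combinations. Put $Q''_i=e_{q'}^\top e_qQ_i$. Then $t_i=\langle Q''_i,K_i\rangle$ is the $(q,q')$ coordinate of $\kappa_i$. The array $(t_ia_i)_i$ is represented by the scalar 0 and the register $(aQ''_i+t_iQ'_i)_i$, which needs one head gate.

Horner's rule thus gives a representation of $(\pi(\kappa_i))_i$. The sum of this array is $ha+\sum_i\langle Q_i',K_i\rangle$. One more gate gives $V_i'=aV_i+\langle Q'_i,K_i\rangle V_i=\pi(\kappa_i)V_i$, and the required vector is $\sum_ixV_i'O_i$. ∎

**Lemma C.5.** *There is a program of polynomial length with the following property. For all legal answers, there is a partition of the units into classes $C$ such that the program returns, for each class, its size, a dyadic vector $\tilde\kappa_C$ and a filter $\pi_C$ satisfying*

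$$
\|\kappa_i-\tilde\kappa_C\|\lesssim\tau\quad(i\in C),
\qquad
|\pi_C(\kappa_i)-\mathbb 1_{i\in C}|\le\tau\quad(\text{all }i).
$$

*Proof.* Let $h\le n$ be the number of units. First fix one coordinate of the keys, with values $t_1,\dots,t_h$. Put

$$
\tau'=\frac{\tau}{8n^3},\qquad J=h^2(8S/\tau)^h,\qquad \eta=\tau'/J.
$$

*Locating the values.* Query the first $h$ power sums of the $t_i$. Newton's identities give the coefficients of $\prod_i(t-t_i)$ to any polynomial number of bits. Suppose that two monic polynomials of degree $h$ have coefficients bounded by $B\ge1$ and differing by at most $\zeta$. Then their roots can be matched within $8hB\zeta^{1/h}$ (Ostrowski, 1973, Appendix A). Moreover, the roots of a rational polynomial can be approximated in polynomial time (Pan, 2002). Taking real parts, we obtain a dyadic multiset which can be indexed so that $|\tilde t_i-t_i|\le\eta$. Fix such an indexing for the analysis.

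*Separating clusters.* Sort the distinct numbers $\tilde t_i$, and cut the list at every gap larger than $\tau$. Each resulting cluster has diameter at most $h\tau$. For a cluster $I$, let $p_I$ be the polynomial of least degree that equals 1 at the nodes in $I$ and 0 at the other nodes.

Its divided differences of order $k$ on consecutive nodes are at most $(2/\tau)^k$ in absolute value. This is clear for $k=0$. For $k\ge1$, the difference vanishes if all its nodes lie in one cluster. Otherwise the denominator in its recursion exceeds $\tau$, and the bound follows by induction.

Newton's interpolation formula now gives $|p_I'|\le J$ on $[-2S,2S]$. Therefore $p_I(t_i)$ is within $\tau'$ of $\mathbb 1_{\tilde t_i\in I}$. After rounding the coefficients of $p_I$ to polynomially many bits, the error is at most $2\tau'$.

*Combining coordinates.* Put two units in the same class if they share a cluster in every coordinate. A product of at most $n^2$ of the polynomials above approximates the indicator of the corresponding intersection within

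$$
(1+2\tau')^{n^2}-1\le\frac{\tau}{2n}.
$$

Its sum over the units is within $\tau/2$ of the size of that intersection. We can thus find the size by one query and rounding. Refine one coordinate at a time and discard empty intersections, so that at most $h$ survive each stage. The final products are the filters $\pi_C$. Choosing one node from each cluster that defines $C$ gives $\tilde\kappa_C$. ∎

### C.2 The program

For each stream, fix an orthonormal basis $f_1,f_2,\dots$ that begins with the given basis of the anchor. Dyadic approximations of these bases are built into the program. Start each frame with the basis of the anchor.

Process the sublayers in order. For the current sublayer, let $e_1,\dots,e_p$ be the frame of the read stream when the sublayer is reached.

1. For attention or an MLP, apply Lemma C.5. Record the size and the approximate key of each class.

2. Using Lemma C.4, form the following vectors in the write stream.

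   | Sublayer | Vectors |
   |---|---|
   | attention | $\sum_i\pi_C(\kappa_i)\,e_qB_i$ for all $C$ and $q\le p$ |
   | MLP | $\sum_i\pi_C(\kappa_i)\,v_i$ for all $C$ |
   | linear | $e_qW$ for $q\le p$ |
   | bias | $c$ |

3. Offer each of these vectors to the frame of the write stream. Then record, within $\tau$, their inner products with all vectors of the enlarged frame.

At the end, read each record as coordinates in the bases $(f_q)$, with all unrecorded coordinates equal to zero. Assemble a weight as follows.

- For a class $C$ of heads, factor the recorded key with width $D_k$ by Lemma C.2(b), and give this factorization to $|C|$ heads. Factor the matrix recorded in step 3 with width $|C|D_v$, and cut the factors into $|C|$ blocks $(V_i,O_i)$.
- For a class $C$ of neurons, create $|C|$ neurons with the recorded key. Give each the recorded output vector divided by $|C|$.
- For a linear map or a bias, use the record itself.

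Round the result to a dyadic weight $\tilde U$, with error at most $\tau$. The output $\hat U$ is a slight rescaling of $\tilde U$, specified below.

The program makes polynomially many calls to the lemmas above, each of polynomial length. The vectors in step 2 have norm $\lesssim1$. Every queried number is a power sum of degree at most $n$, an approximate class size, or an inner product of size $\lesssim1$. So the program is admissible with a polynomial value of $P$.

### C.3 Proof of Proposition C.1

Fix $U\in\mathcal B_R$ and a run with legal answers. We construct the linking sequence by modifying one sublayer at a time. No modification before the final step increases the norm, so the sequence stays in $\mathcal B_R$.

First note that a normalization maps every subspace $F$ containing the anchor into itself. Indeed, it commutes with the orthogonal map that fixes $F$ and negates $F^\perp$.

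We maintain the following statement.

> $(*)$ When a sublayer is reached, it and all later sublayers still have their original weights. On every input, the rows of each stream just before this sublayer lie in the span of that stream's current frame.

It holds at the start, since the input stream equals its anchor and the other streams hold zero.

Consider an attention sublayer. Let $\Pi$ be the orthogonal projection onto the span of the read frame before the sublayer. Let $\Pi'$ be the projection onto the span of the write frame after step 3. Put $B_C=\sum_{i\in C}B_i$. The vector formed in step 2 is at distance $\lesssim\tau$ from $\bar e_qB_C$. By Lemmas C.3 and C.5,

$$
\|\Pi(A_i-A_{i'})\Pi\|\lesssim\tau\quad(i,i'\in C),
\qquad
\|\Pi B_C(I-\Pi')\|\lesssim\tau. \tag{5}
$$

We make four moves.

**Move 1 (equivalence).** Replace $(Q_i,K_i)$ by a balanced factorization of $\Pi A_i\Pi$, and replace $V_i$ by $\Pi V_i$. By $(*)$, the normalized input $X$ satisfies $X=X\Pi$. So the transformer is unchanged.

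**Move 2 (short step).** In each class, choose a matrix $A_C$ of least nuclear norm among the matrices $\Pi A_i\Pi$. Give every head of the class a balanced factorization of $A_C$. By (5) and Lemma C.2(a), this can be done with a total displacement $\lesssim\sqrt\tau$.

**Move 3 (equivalence).** The heads in $C$ now have identical attention matrices. Their contribution depends on their value and output weights only through $\Pi B_C$. Concatenating these weights gives a factorization of $\Pi B_C$ of width $|C|D_v$. Replace it by a balanced one of the same width.

**Move 4 (short step).** Replace this factorization by a balanced factorization of $\Pi B_C\Pi'$. Neither the rank nor the nuclear norm increases. By (5) and Lemma C.2(a), the displacement can be made $\lesssim\sqrt\tau$.

For an MLP, the four moves are as follows.

1. Replace $w_i$ by $\Pi w_i$.
2. Replace each pair $(\Pi w_i,b_i)$ by the shortest such pair in its class.
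3. Replace each $v_i$ by the mean of the output vectors in its class.
4. Multiply these means by $\Pi'$.

The first and third are equivalences. The second and fourth have length $\lesssim\tau$, by the argument for (5). For a linear map we use $W\to\Pi W\to\Pi W\Pi'$, and for a bias we use $c\to c\Pi'$. In each of these two cases the last move has length $\lesssim\tau$.

The modified sublayer writes into the range of $\Pi'$. That range contains the earlier rows of the write stream and is preserved by normalization. Thus $(*)$ holds for the next sublayer. After all sublayers we have used at most $2L$ short steps.

Next, change the basis of each stream by an orthogonal map that sends every $\bar e_q$ to $f_q$. This map fixes the anchor. It therefore preserves both the transformer and the norm, whether or not it belongs to $G_t$. Call the resulting weight $U^*$, with its units ordered by class as in $\tilde U$.

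Frames were only ever extended, so all earlier records refer to initial segments of the final bases. Consequently, the class keys, the class sums, the linear maps and the biases of $U^*$ are at distance $\lesssim\tau$ from their records.

By Lemma C.2(b), the factors in $\tilde U$ are at distance $\lesssim\sqrt\tau$ from some balanced factorizations of the corresponding matrices of $U^*$. Substituting these factorizations into $U^*$ changes neither its function nor its norm. We obtain a weight $U^{**}\in\mathcal B_R$ that is equivalent to $U^*$ and satisfies

$$
\|\tilde U-U^{**}\|\le\theta:=(nR)^{C_0}\sqrt\tau.
$$

Here $C_0$ is an absolute constant, which we take large enough that $\theta$ also bounds all earlier short steps.

Choose $\tau$ to be the largest power of two with $\tau\le1/(8n)$ and $\theta\le\delta/5$. Then $\log(1/\tau)=O(\log(nR/\delta))$. The program outputs $\hat U=\mu\tilde U$, for a fixed dyadic number $\mu\in[1-2\theta/R,\ 1-\theta/R]$. Since $\|\tilde U\|\le R+\theta$, we have $\|\hat U\|\le R$ and $\|\hat U-U^{**}\|\le5\theta\le\delta$. This is the last of at most $2L+1$ short steps, so $U$ and $\hat U$ are $\delta$-linked. ∎

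## D An Invariant Beyond Every Fixed Degree

*Proof of Proposition 5.4.* Let $W$ be the $D\times m$ matrix with columns $w_j$. Let $W_0$ be a nearest matrix with entries in $\{0,1\}$, in the entrywise maximum norm. Define

$$
\psi(U)=\operatorname{rank}_{\mathbb F_2}(W_0)\cdot\operatorname{ReLU}\big(1-4\|W-W_0\|_\infty\big).
$$

This function is invariant and $4D$-Lipschitz. The second factor has a ReLU circuit of polynomial size. Where it is nonzero, $W_0$ is obtained by applying $\operatorname{clip}(2t-\frac12)$ to each entry of $W$. Gaussian elimination then gives a circuit of polynomial size for $\psi$.

Let $\mathsf C^j$ be first-order logic with counting quantifiers and $j$ variables. For every $j$, Atserias et al. (2009) construct a solvable and an unsolvable linear system over $\mathbb F_2$, with three unknowns per equation, that satisfy the same sentences of $\mathsf C^j$. Either their coefficient matrices or their augmented matrices have different ranks. Taking $j$ large, we obtain two binary matrices of the same shape and different ranks over $\mathbb F_2$ that are $\mathsf C^{2k+2}$-equivalent as bipartite graphs with marked sides.

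Use these two matrices as $W$, with all other weights zero. Both inputs are fixed by (2), so all attention slots remain zero in every NFN. Every other slot consists of arrays with at most two permuted indices.

We claim that each level set of each such array is defined, for both inputs, by one formula of $\mathsf C^{2k+2}$. This holds initially and is preserved by ReLU. An equivariant polynomial layer of degree $k$ is a linear combination of orbit sums of monomials. Each orbit sum is specified by an equality pattern on at most $2k+2$ indices, including those of the output. Only finitely many values occur on the two inputs. So products and linear combinations are handled by Boolean combinations of formulas, and summation over one index at a time is handled by counting quantifiers. This proves the claim, following the argument of Geerts and Reutter (2022).

For scalar outputs the formulas are sentences, so the NFN takes the same value on both inputs. The values of $\psi$ differ by at least 1. ∎

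## E Approximation of Equivariant Maps

*Proof of Theorem 6.1.* Fix a compact set $\mathcal K\subset\Omega$, an error $\varepsilon>0$ and a weight $U^0\in\mathcal K$. By interpolation, choose polynomials such that

$$
\pi_i(A^0_{i'})=\delta_{ii'},\qquad \alpha_j(b^0_{j'})=\delta_{jj'},\qquad \beta_p(z^0_{p'})=\delta_{pp'}.
$$

The group of the middle stream consists of permutations. So applying $\beta_p$ to each entry of $z$ gives an equivariant stream vector $e_p(U)$, which at $U^0$ is the $p$-th standard basis vector. The proof of Lemma C.4, with real coefficients, shows that cubic layers can multiply head $i'$ of any attention slot by $\pi_i(A_{i'})$.

**Step 1: matching $\Psi$ on one orbit.** The following maps are cubic NFNs, where $\Lambda$ is a constant matrix and $x$ is a constant vector:

- $(\pi_i(A_{i'})\Lambda Q_{i'})_{i'}$, and the analogous maps for $K$ and $V$;
- $(\pi_i(A_{i'})O_{i'}e_p^\top e_{p'})_{i'}$;
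- $(\alpha_j(b_{j'})e_p^\top)_{j'}$, $\ (\alpha_j(b_{j'}))_{j'}$ and $(\alpha_j(b_{j'})x)_{j'}$, in the three neuron slots;
- a constant in the bias slot.

Their values at $U^0$ span $\mathcal U$, because $Q_i,K_i,V_i$ have full column rank and $O_i$ has full row rank. Some linear combination $\mathcal N_0$ therefore agrees with $\Psi$ at $U^0$. By equivariance, it agrees with $\Psi$ on the orbit of $U^0$.

**Step 2: separating orbits.** Suppose that all invariant cubic NFNs agree at $U^0$ and at $U\in\Omega$. Sums of polynomials over heads, neurons and coordinates show that the multisets $\{A_i\}$, $\{b_j\}$ and $\{z_p\}$ agree. After applying permutations from $\mathcal G$, they agree in order. The invariants

$$
\sum_{i'}\pi_i(A_{i'})\,xB_{i'}e_p^\top,\qquad
\sum_{j'}\alpha_j(b_{j'})\,e_pw_{j'},\qquad
\sum_{j'}\alpha_j(b_{j'})\,v_{j'},\qquad c
$$

then show that all $B_i$, $w_j$, $v_j$ and $c$ agree. Full-rank factorizations are unique up to (2), so $U$ lies in the orbit of $U^0$.

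**Step 3: patching.** The set $\mathcal K_0=\{U\in\mathcal K:\|\mathcal N_0(U)-\Psi(U)\|\ge\varepsilon\}$ is compact and misses the orbit of $U^0$. By Step 2, finitely many invariant cubic NFNs $g_1,\dots,g_r$ separate $U^0$ from every point of $\mathcal K_0$. For a sufficiently large constant $a$, the invariant

$$
\chi_0(U)=\operatorname{ReLU}\Big(2-a\sum_j\big(g_j(U)-g_j(U^0)\big)^2\Big)
$$

vanishes on $\mathcal K_0$ and exceeds 1 near $U^0$.

By compactness, we can choose finitely many such pairs $(\chi_k,\mathcal N_k)$ with $\sum_k\chi_k\ge1$ on $\mathcal K$. Define $\lambda_k$ by (4). Then $\sum_k\lambda_k\mathcal N_k$ is an equivariant NFN of degree three that is within $\varepsilon$ of $\Psi$ on $\mathcal K$. ∎
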